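# From Conditional Mixing to Slow Dynamics: Fast-Forwarding MCMC for Non-log-concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain with a multimodal target can equilibrate quickly inside each mode while needing exponentially long to move mass between modes. We use the first phenomenon to compute the second. Under a local Poincaré inequality on $k$ cells, the law of a reversible chain is close in total variation to a mixture of the conditional distributions, with weights that follow a $k$-state Markov chain. This holds at all times after a polynomial burn-in and needs no separation of time scales. We then learn the $k$-state chain from polynomially many short trajectories.

As a result, for a mixture of strongly log-concave densities on $\mathbb R^d$ whose components can be evaluated, one can sample the position of Langevin dynamics at an arbitrary time $t$, at a polynomial cost that does not depend on $t$. One can also approximate its exponentially small spectral gap to within a factor $1\pm\varepsilon$ at polynomial cost. The same holds for Gibbs sampling on mixtures of product measures and on Curie–Weiss and Hopfield models of bounded rank. If log-concavity is weakened to a log-Sobolev inequality, both tasks need exponentially many queries.

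## 1 Introduction

When $\pi\propto e^{-V}$ has several well-separated modes, Langevin dynamics and Gibbs sampling mix exponentially slowly. Cheng, Wang, Zhang and Zhu [1] showed that they still achieve *conditional mixing*. If $\pi$ restricted to a region satisfies a Poincaré or log-Sobolev inequality, and the chain puts appreciable mass there, then its law conditioned on that region approaches the conditioned target. In their experiments, the output has the right components and the wrong weights.

Conditional mixing does not say what those weights are or how they change. Yet the weights carry all of the slow behavior of the chain: which mode is left first, when, and for where. Direct simulation takes exponential time to reveal this. The conclusion of [1] asks what can be gained from efficient local sampling, and we study the following form of that question.

> *Can local equilibrium computations predict, in polynomial time, what the chain does over exponentially long times?*

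There are three obstacles. First, replacing the state by a fresh conditional sample makes a small error, and a $k$-state model makes this replacement exponentially many times. Second, the relevant transition probabilities are exponentially small, and they depend on recrossings as well as on barrier heights. Third, the chain may start in a mode of exponentially small stationary weight, where $L^2(\pi)$ error bounds say nothing.

We overcome all three. Besides samples from the modes, the algorithm needs the ability to sample and integrate on their interfaces.

### 1.1 Main Contributions

1. Theorem 1 identifies the weights left undetermined by conditional mixing. It holds for every reversible chain with a local Poincaré inequality. The error does not grow with time and does not depend on the global spectral gap or on the number of cells.
2. Theorem 2 reduces three dynamical problems to local equilibrium sampling and integration: simulating the chain at any time, computing its slow relaxation times, and sampling rare transition paths.
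3. Theorem 3 is our main result. It gives **polynomial-time algorithms for fast-forwarding Langevin dynamics and for computing its exponentially long relaxation times to relative error $\varepsilon$**. It covers Gaussian mixtures with arbitrary covariances, and convex potentials perturbed by a smooth function of a bounded number of linear collective variables.
4. Proposition 2 shows that local log-Sobolev inequalities do not suffice for these algorithms, even with known weights and exact samples from each mode.
5. Theorem 4 gives the corresponding algorithms for Gibbs sampling on the hypercube.

## 2 Related Work

Conditional mixing [1] builds on the Fisher information bounds of [2], since improved in [3]. Locally stationary distributions of general chains are studied in [4]. These results do not determine the weights of the modes. Decomposition theorems [5, 6] bound the spectral gap through a one-step projected chain, but lose factors that depend on the local gaps. Tempering and informed initialization [7, 8, 9] sample from $\pi$ by avoiding the slow dynamics. Our goal is different. In our applications it is already easy to sample from $\pi$, and the object to be computed is the dynamics.

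Metastability theory gives sharp rates and limiting Markov chains in asymptotic regimes [10, 11], including for the random field Curie–Weiss model [12]. It does not provide arbitrary accuracy on a given high-dimensional instance. The closest precedent for Theorem 1 is the analysis of Markov state models by Sarich, Noé and Schütte [13]. Their bound is uniform in time, but is in $L^2(\pi)$ operator norm. Converting it to total variation costs a factor of at least $\exp(\mathrm{KL}(\mu_0\|\pi)/2)$, whereas our bound is polynomial in $\mathrm{KL}(\mu_0\|\pi)$. Proposition 1 is a version of the eigenvalue bounds for such models in [14].

Launching trajectories in both directions from an interface is the reactive flux method of Bennett and Chandler [15], extended to many states by Voter and Doll [16]. We charge each trajectory to its weakest interface, in the spirit of the coverage estimator of [17], and prove a polynomial bound on the resulting cost. Polynomial bounds on relative error for rare events were obtained in [18] for classes of finite chains, in terms of the number of states. For general succinctly described chains, estimating the convergence time is hard [19]. To our knowledge, no polynomial-time algorithm for either task in Theorem 3 was known, even for general Gaussian mixtures.

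## 3 Slow Dynamics from Conditional Mixing

### 3.1 Preliminaries

Let $P$ be a Markov kernel on a standard Borel space $\Omega$, reversible with respect to $\pi$. Norms and inner products of functions are in $L^2(\pi)$. Put
$$A=I-P,\qquad \mathcal E(f)=\langle f,Af\rangle,\qquad \mu_t=\mu_0e^{-tA}.$$
Thus $\mu_t$ is the law of the chain when steps occur at rate one. Let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be the min–max eigenvalues of $A$. The gap $\lambda_1$ may be arbitrarily small. The *relaxation times* are $T_j=1/\lambda_j$.

Fix a partition into cells $\mathcal X_1,\dots,\mathcal X_k$, with $w_i=\pi(\mathcal X_i)>0$ and $\pi_i=\pi|\mathcal X_i$. Let $\Pi$ denote conditional expectation given the cell. We identify $u\in\mathbb R^k$ with the function equal to $u_i$ on $\mathcal X_i$.

**Assumption 1 (Local Poincaré inequality).** For some $\alpha\in(0,1]$ and every $f$,
$$\|f-\Pi f\|^2=\sum_iw_i\operatorname{Var}_{\pi_i}(f)\le \alpha^{-1}\mathcal E(f).$$

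This holds if the restriction of $P$ to each cell has spectral gap at least $\alpha$, which is the hypothesis of [1, Theorem 1]. It implies $T_j\le1/\alpha$ for $j\ge k$, since every $(k+1)$-dimensional space contains a nonzero $f$ with $\Pi f=0$.

### 3.2 The weights of the modes

**Definition 1 (Coarse chain).** For a lag $\tau\ge1$, let $R=(I+\tau A)^{-1}$. This kernel runs the chain for an exponential time of mean $\tau$. Define
$$M_{ij}=(\pi_iR)(\mathcal X_j),\qquad v_i(0)=(\mu_0R)(\mathcal X_i),\qquad v(t)=v(0)\,e^{-(t/\tau)(I-M)}.$$

**Theorem 1.** *Under Assumption 1, if $\mathrm{KL}(\mu_0\|\pi)\le H$, then for all $t>0$,*
$$D_{TV}\Big(\mu_t,\ \sum_iv_i(t)\pi_i\Big)\le 2\sqrt{\frac{H}{\alpha\tau}}+4(1+H)\sqrt{\frac{\tau}{t}}.$$

A single lag of order $(1+H)/(\alpha\varepsilon^2)$ therefore gives accuracy $\varepsilon$ at every time after a polynomial burn-in. The cells need not be metastable.

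Some lag is necessary. For random walk on a cycle cut into arcs of length $n$, the one-step projected chain moves at rate of order $1/n$, while the walk crosses arcs at rate of order $1/n^2$.

The coarse chain also has the right spectrum.

**Proposition 1.** *Under Assumption 1, let $0=m_0\le\dots\le m_{k-1}$ be the eigenvalues of $I-M$. For $1\le j<k$,*
$$T_j-\frac{T_j}{\alpha\tau}-\frac1\alpha\le\frac{\tau}{m_j}-\tau\le T_j.$$

Both statements are proved in Appendix A.

### 3.3 Computing the coarse chain

Running the chain from $\pi_i$ does not reveal the exponentially small entries of $M$. We instead start trajectories at the moment of a crossing.

**Definition 2 (Local access).** We have *local access with constant $K\ge1$* if we can do the following.

1. Sample from $\mu_0$ and simulate $P$, observing the cells.
2. Sample from each $\pi_i$ and compute $w_i$.
3. For each $a\ne b$, compute a number $\beta_{ab}=\beta_{ba}\ge0$ and sample a triple $(Y,Y',W)\in\mathcal X_a\times\mathcal X_b\times[0,\infty)$ with $\mathbb EW^2\le K$. For all bounded $\psi$ and all $u\in\mathbb R^k$, these satisfy
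$$\beta_{ab}\,\mathbb E[W\psi(Y,Y')]=\iint_{\mathcal X_a\times\mathcal X_b}\psi(x,y)\,\pi(dx)P(x,dy),\tag{1}$$
$$\beta_{ab}(u_a-u_b)^2\le K\,\mathcal E(u).\tag{2}$$

It suffices to perform these operations with inverse-polynomial relative error, failure probability and total variation error.

The basic example has $K=W=1$. There $\beta_{ab}$ is the stationary probability of a step from $\mathcal X_a$ to $\mathcal X_b$, and $(Y,Y')$ is such a step. The weight $W$ lets us replace an intractable interface by a tractable measure that dominates it.

A path *crosses* $\{a,b\}$ when it steps between $\mathcal X_a$ and $\mathcal X_b$. Below, a geometric variable takes values in $\{0,1,\dots\}$ and has mean $\tau$.

**Algorithm 1 (Learning the coarse chain).**

1. Compute estimates $\hat w_i$ and $\hat\beta_{ab}=\hat\beta_{ba}$. Rank the unordered pairs by increasing $\hat\beta$, breaking ties arbitrarily.
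2. For each ordered pair $a\neq b$, make $n$ independent *shots*. A shot draws $(Y,Y',W)$ and runs two independent $P$-chains, from $Y$ and from $Y'$, for independent geometric numbers of steps.
3. Call a shot *admissible* if the first chain crosses only pairs ranked strictly above $\{a,b\}$, and the second crosses only pairs ranked at least as high as $\{a,b\}$.
4. Let $\hat p_{ab}(i,j)$ be the average over the shots of
$$W\cdot\mathbf 1\{\text{admissible, first chain ends in }\mathcal X_i,\text{ second chain ends in }\mathcal X_j\}.$$
5. For $i<j$, set $\hat C_{ij}=\hat C_{ji}=\tau\sum_{a\ne b}\hat\beta_{ab}\hat p_{ab}(i,j)$. Return the matrix $\hat G$ given by
$$(\hat Gu)_i=\hat w_i^{-1}\sum_{j\ne i}\hat C_{ij}(u_i-u_j).$$

**Theorem 2.** *Suppose Assumption 1 holds and we have local access with constant $K$. Let $H\ge1$ bound both $\mathrm{KL}(\mu_0\|\pi)$ and $\max_i\log(1/w_i)$, and let $\varepsilon\in(0,1)$. Each task below can be done with an expected number of calls and arithmetic operations polynomial in $k,K,H,1/\alpha,1/\varepsilon$.*

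*(a) Given any $t\ge0$, output a point whose law is within $\varepsilon$ of $\mu_t$ in total variation.*

*(b) With probability at least $1-\varepsilon$, output $\hat T_1,\dots,\hat T_{k-1}$ with $|\hat T_j-T_j|\le\varepsilon T_j+2/\alpha$.*

*(c) Let $S$ be a nonempty proper union of cells, and let $(X_0,\dots,X_N)$ be a stationary path of independent geometric length. Sample, within $\varepsilon$ in total variation, this path conditioned on $X_0\in S$ and $X_N\notin S$. Here the cost is also polynomial in the chosen mean length $\tau\ge1$.*

The cost bounds do not depend on $t$, on $T_1$, or on the probability of the event in (c). The algorithm need not find every entry of $M$ to small relative error. Instead, the ranking ensures that the error in entry $(i,j)$ is small compared with every interface along some route from $i$ to $j$. Appendix B shows that this is enough.

For mixtures, it is convenient to use overlapping cells.

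**Lemma 1 (Soft cells).** *Let $\chi_i>0$ with $\sum_i\chi_i=1$, and put $w_i\pi_i=\chi_i\pi$. Suppose $\sum_iw_i\operatorname{Var}_{\pi_i}(f)\le\mathcal E(f)/\alpha_0$ for all $f$. On $\Omega\times[k]$, define*
$$\tilde P((x,i),(dy,j))=P(x,dy)\chi_j(y).$$
*This kernel is reversible for $\pi(dx)\chi_i(x)$. With $\bar F(x)=\sum_i\chi_i(x)F(x,i)$, its Dirichlet form is*
$$\tilde{\mathcal E}(F)=\|F-\bar F\|^2+\mathcal E(\bar F).\tag{3}$$
*The cells $\Omega\times\{i\}$ satisfy Assumption 1 with $1/\alpha=1+1/\alpha_0$. If $P$ is positive semidefinite, its relaxation times are unchanged by the lifting, apart from additional values equal to $1$.*

The first coordinate of the lifted chain is the original chain. Lifting $\mu_0$ to $\mu_0(dx)\chi_i(x)$ preserves its KL divergence.

## 4 Fast-Forwarding Langevin Dynamics

### 4.1 Polynomial-time guarantee

Consider
$$dZ_t=-\nabla V(Z_t)\,dt+\sqrt2\,dB_t$$
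on $\mathbb R^d$, with semigroup $P_t$ and target $\pi\propto e^{-V}$. In this section, $T_1\ge T_2\ge\cdots$ are the relaxation times of the form $\int\|\nabla f\|^2d\pi$. In particular, $T_1$ is the Poincaré constant of $\pi$.

**Assumption 2.** There are $\Lambda\ge\max\{d,k,2\}$ and functions $V_1,\dots,V_k$ such that:

1. each $V_i$ is $\Lambda^{-1}$-strongly convex, $\nabla V_i$ is $\Lambda$-Lipschitz, and $|V_i(0)|,\|\nabla V_i(0)\|\le\Lambda$;
2. $|V-\min_iV_i|\le\log\Lambda$ everywhere;
3. $V$ is $C^2$, with $\|\nabla V(x)\|\le\Lambda(1+\|x\|)$, $\|\nabla^2V(x)\|\le\Lambda(1+\|x\|)^2$ and $\langle x,\nabla V(x)\rangle\ge-\Lambda$.

Barrier heights may be polynomial in $\Lambda$. Thus both $T_1$ and the ratios of mode weights may be exponentially large.

**Theorem 3.** *Under Assumption 2, suppose $V$, $\nabla V$ and the $V_i$ can be evaluated. For $\varepsilon\in(0,1)$, each task below can be done with an expected $(\Lambda/\varepsilon)^{O(1)}$ evaluations and real arithmetic operations.*

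*(a) Given $\|x\|\le\Lambda$ and any $t\ge0$, output a point whose law is within $\varepsilon$ of $P_t(x,\cdot)$ in total variation.*

*(b) With probability at least $1-\varepsilon$, output $\hat T_1,\dots,\hat T_{k-1}$ with $|\hat T_j-T_j|\le\varepsilon T_j+7\Lambda^4$.*

In particular, every relaxation time above $7\Lambda^4/\varepsilon$ is found to relative error $2\varepsilon$.

The true interface between two modes need not be close to log-concave, because other modes can cut into it. The proof in Appendix C replaces it by the log-concave function $e^{-\max(V_a,V_b)}$, which satisfies (2). All trajectories are simulated by Langevin Monte Carlo.

### 4.2 Applications

**Log-concave mixtures.** Let $e^{-V}=\sum_ie^{-V_i}$, where the $V_i$ are $C^2$, include the mixture weights, and satisfy condition 1 with constant $\Lambda$. Then $|V-\min_iV_i|\le\log k$. With $\chi_i=e^{V-V_i}$,
$$\nabla V=\sum_i\chi_i\nabla V_i,\qquad \nabla^2V=\sum_i\chi_i\nabla^2V_i-\operatorname{Cov}_{i\sim\chi}(\nabla V_i).$$
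Also $\langle x,\nabla V_i(x)\rangle\ge\|x\|^2/\Lambda-\Lambda\|x\|\ge-\Lambda^3/4$. So Assumption 2 holds with $\Lambda^3$. This includes the equal-covariance Gaussian mixtures of [1], as well as unequal covariances and exponentially small weights.

**Collective variables.** Let $V(x)=V_0(x)+F(Ux)$. Here $V_0$ is $C^2$ and satisfies condition 1, and $U$ is an $r\times d$ matrix. The function $F$ is any $C^2$ function supported in $[-b,b]^r$ with $\|\nabla^2F\|\le L$.

Consider the $2r$ convex functions $\frac L2(b\pm z_l)_+^2$, together with
$$F(z_i)+\langle\nabla F(z_i),z-z_i\rangle+\tfrac L2\|z-z_i\|^2$$
for $z_i$ in an $L^{-1/2}$-net of the cube. Their minimum lies between $F$ and $F+1$. Composing them with $U$ and adding $V_0$ gives the $V_i$. For fixed $r$, Assumption 2 holds with a constant polynomial in the parameters. The function $F$ may have degenerate saddles and any arrangement of wells.

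### 4.3 Local log-Sobolev inequalities are not enough

**Proposition 2.** *There are universal constants $c,C>0$ with the following property. For every large $d$, there is a family of targets $\pi=\frac12(\pi_++\pi_-)$ on $\mathbb R^d$ whose components satisfy $\operatorname{LSI}(c)$ and have potentials with Hessian norm at most $C$.*

*Allow an algorithm to evaluate both potentials and their derivatives, and to draw exact samples from $\pi_\pm$. Suppose that on every member it estimates $T_1$ within a factor $2$ with probability $2/3$, or that on every member it samples $\pi_+P_t$ at $t=e^{64d}$ within total variation $1/10$. Then it needs $e^{cd}$ queries and samples in the worst case.*

The construction hides a tunnel between two Gaussians; see Appendix C.2.

## 5 Fast-Forwarding Gibbs Sampling on Finite States

Let $\pi\propto e^{-f}$ on $\{0,1\}^d$. As in [1], the lazy Gibbs sampler moves from $x$ to each neighbor $y$ with probability
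$$P(x,y)=\frac1{2d}\,\frac{\pi(y)}{\pi(x)+\pi(y)}.$$
We run it with updates at rate one.

**Theorem 4.** *Let $\Lambda\ge\max\{d,k,2\}$. Suppose $f$ can be evaluated and $|f-\min_if_i|\le\log\Lambda$, for given affine functions $f_1,\dots,f_k$ whose coefficients are at most $\Lambda$ in absolute value. Then, from any starting vertex, all three tasks of Theorem 2 can be done for the lifted chain of Lemma 1, with $\chi_i\propto e^{-f_i}$ and $1/\alpha=5\Lambda^4$. The cost is $(\Lambda/\varepsilon)^{O(1)}$, times $\tau^{O(1)}$ in (c).*

This covers mixtures of product measures. It also covers the Ising energies
$$f(x)=-\tfrac12\|Ux\|^2-\langle h,x\rangle$$
where $U$ has a fixed number $r$ of rows and all entries are polynomially bounded. To see this, put $f_z(x)=\frac12\|z\|^2-\langle z,Ux\rangle-\langle h,x\rangle$. Then $f_z-f=\frac12\|z-Ux\|^2$, so polynomially many $z\in\mathbb Z^r$ approximate $f$ within $r/8$. This is the linearization behind the equilibrium sampler of [20]. Examples include the Curie–Weiss model with site-dependent fields and the Hopfield model with a bounded number of patterns, at every fixed temperature.

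The proof is in Appendix D.

## 6 Conclusions

The local Poincaré inequality behind conditional mixing also reduces the long-time behavior of a reversible chain to a $k$-state chain. Given local access to the interfaces, that chain can be computed in polynomial time, even when its transitions are exponentially rare.

We have not optimized the polynomial exponents. Our algorithms use the components $V_i$, and we do not know whether access to $V$ and one point per log-concave component would suffice. Nonreversible dynamics, including the underdamped Langevin equation, also remain open.

## Appendix A. Proofs of results in Section 3.2

A *flow* is a symmetric nonnegative measure $C(dx,dy)=\pi(dx)C(x,dy)$ with $C(x,\Omega)$ bounded. Write $\Delta u=u(x)-u(y)$ and $u^\circ=(u(x)+u(y))/2$. Define
$$A_Cu(x)=\int\Delta u\,C(x,dy),\qquad \mathcal E_C(f,g)=\tfrac12\iint\Delta f\,\Delta g\,dC,\qquad \Gamma_C(f,g)=\tfrac12\iint f(x)(\Delta g)^2\,dC,$$
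and $\mathcal E_C(f)=\mathcal E_C(f,f)$. For a density $f$, put $\operatorname{Ent}(f)=\int f\log f\,d\pi$ and $\phi=\sqrt f$. We use the elementary facts
$$\Delta f=2\phi^\circ\Delta\phi,\qquad \tfrac12\iint(\phi^\circ\Delta g)^2dC\le\Gamma_C(f,g),\qquad \mathcal E_C(f,\log f)\ge4\mathcal E_C(\phi).\tag{4}$$

Throughout, we may assume that $f_0=d\mu_0/d\pi$ is bounded above and away from zero. Indeed, clipping it to $[1/n,n]$ and normalizing gives convergence both in $L^1$ and in entropy.

### A.1 Two estimates that are uniform in time

**Lemma 2.** *Let $C_0,C_1$ be flows with $\mathcal E_{|C_1-C_0|}(u)\le\zeta\,\mathcal E_{C_0}(u)$ for all $u$. If $\mathrm{KL}(\mu_0\|\pi)\le H$, then for all $t$,*
$$D_{TV}(\mu_0e^{-tA_{C_0}},\mu_0e^{-tA_{C_1}})\le2\zeta(1+H).$$

*Proof.* We may assume $\zeta\le1/2$. Put $D=|C_1-C_0|$ and $C_s=(1-s)C_0+sC_1$. Then $\mathcal E_{C_s}\ge\mathcal E_{C_0}/2$, so $\mathcal E_D\le2\zeta\mathcal E_{C_s}$.

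Fix $s$ and $|g|\le1$. Let $f_r=e^{-rA_{C_s}}f_0$, $g_r=e^{-(t-r)A_{C_s}}g$ and $\phi_r=\sqrt{f_r}$. Write $E_r=\mathcal E_{C_s}(\phi_r)$ and $\Gamma_r=\Gamma_{C_s}(f_r,g_r)$. Differentiation gives
$$\frac{d}{dr}\operatorname{Ent}(f_r)\le-4E_r,\qquad \frac d{dr}\langle f_r,g_r^2\rangle=2\Gamma_r.$$
Hence $\int_0^tE_r\,dr\le H/4$ and $\int_0^t\Gamma_r\,dr\le1/2$.

The product rule $\Delta(\phi g)=\phi^\circ\Delta g+g^\circ\Delta\phi$ and (4) give
$$\Delta f_r\,\Delta g_r=2\Delta\phi_r\,\Delta(\phi_rg_r)-2g_r^\circ(\Delta\phi_r)^2,\qquad \sqrt{\mathcal E_{C_s}(\phi_rg_r)}\le\sqrt{\Gamma_r}+\sqrt{E_r}.$$
By Cauchy–Schwarz,
$$|(\mathcal E_{C_1}-\mathcal E_{C_0})(f_r,g_r)|\le2\sqrt{\mathcal E_D(\phi_r)\mathcal E_D(\phi_rg_r)}+2\mathcal E_D(\phi_r)\le4\zeta\big(\sqrt{E_r\Gamma_r}+2E_r\big).$$
Duhamel's formula now yields
$$\Big|\frac d{ds}\langle g,e^{-tA_{C_s}}f_0\rangle\Big|=\Big|\int_0^t(\mathcal E_{C_1}-\mathcal E_{C_0})(f_r,g_r)\,dr\Big|\le4\zeta\big(\sqrt{H/8}+H/2\big)\le4\zeta(1+H).$$
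Integrate over $s$, take the supremum over $g$, and divide by two. ∎

Taking $C_1=(t'/t)C_0$ gives
$$D_{TV}(\mu_t,\mu_{t'})\le2(1+H)\,|t'/t-1|.\tag{5}$$

The next lemma shows that errors from repeated conditional resampling do not accumulate.

**Lemma 3.** *Under the hypotheses of Theorem 1, for every $m\ge1$,*
$$D_{TV}\big(\mu_0R^m,\mu_0(R\Pi)^m\big)\le2\sqrt{H/(\alpha\tau)}.$$

*Proof.* Let $Q=\sum_iw_i\,\pi_i\otimes\pi_i$, so that $\mathcal E_Q(f,g)=\langle g,(I-\Pi)f\rangle$. Put $\Pi_s=(1-s)I+s\Pi$. Fix $|g|\le1$ and set $\Phi(s)=\langle g,(\Pi_sR)^mf_0\rangle$. For $1\le l\le m$, define
$$f_l=R(\Pi_sR)^{l-1}f_0,\qquad g_l=(R\Pi_s)^{m-l}g.$$
Then $\Phi'(s)=-\sum_l\mathcal E_Q(f_l,g_l)$. By (4),
$$|\Phi'(s)|\le2\Big(\sum_l\mathcal E_Q(\sqrt{f_l})\Big)^{1/2}\Big(\sum_l\Gamma_Q(f_l,g_l)\Big)^{1/2}.\tag{6}$$

*The first sum.* If $f=Rf'$, then $f'=f+\tau Af$. Convexity and (4) give
$$\operatorname{Ent}(f')-\operatorname{Ent}(f)\ge\tau\langle Af,\log f\rangle\ge4\tau\mathcal E(\sqrt f).$$
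The kernel $\Pi_s$ does not increase entropy, so these inequalities telescope. With Assumption 1, the first sum is at most $H/(4\alpha\tau)$.

*The second sum.* For $x\in\mathcal X_i$, writing a variance in terms of two independent copies gives
$$\Pi_s(g_l^2)(x)-(\Pi_sg_l)(x)^2\ge s(1-s)\int(g_l(x)-g_l(y))^2\,\pi_i(dy).$$
Put $b_l=\langle\Pi_sf_l,g_l^2\rangle\le1$ and $b_0=0$. For $l\ge2$, Jensen's inequality gives
$$\langle f_l,(\Pi_sg_l)^2\rangle=\langle\Pi_sf_{l-1},R[(\Pi_sg_l)^2]\rangle\ge b_{l-1}.$$
The lower bound is trivial for $l=1$. Therefore $b_l-b_{l-1}\ge2s(1-s)\Gamma_Q(f_l,g_l)$, and the second sum is at most $1/(2s(1-s))$.

Thus (6) is at most $\sqrt{H/(2\alpha\tau s(1-s))}$. Since $\int_0^1(s(1-s))^{-1/2}ds<4$, the lemma follows. ∎

### A.2 Proof of Theorem 1

The claim is trivial for $t<\tau$. Otherwise, let $m-1$ be Poisson with mean $t/\tau$, and average Lemma 3 over $m$.

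Since $\mu_0(R\Pi)^m=\sum_i(v(0)M^{m-1})_i\pi_i$, its average is $\sum_iv_i(t)\pi_i$. The average of $\mu_0R^m$ is $\mathbb E\mu_\sigma$, where $\sigma$ is a sum of $m$ independent exponentials of mean $\tau$. We have
$$\mathbb E(\sigma-t)^2=2\tau^2+2\tau t\le4\tau t.$$
By (5), $D_{TV}(\mu_t,\mathbb E\mu_\sigma)\le4(1+H)\sqrt{\tau/t}$. ∎

### A.3 Proof of Proposition 1

Assumption 1 says that $0\preceq I-\Pi\preceq A/\alpha$. Also $\tau AR=I-R$. Therefore
$$I-R\ \preceq\ I-R^{1/2}\Pi R^{1/2}\ \preceq\ \Big(1+\frac1{\alpha\tau}\Big)(I-R).$$
The nonzero eigenvalues of $R^{1/2}\Pi R^{1/2}$ are those of $\Pi R\Pi$, which acts as $M$ on the range of $\Pi$. The min–max principle gives
$$\frac{\tau}{\tau+T_j}\le m_j\le\Big(1+\frac1{\alpha\tau}\Big)\frac{\tau}{\tau+T_j}.$$
Invert and use $(1+x)^{-1}\ge1-x$. ∎

## Appendix B. Proofs of results in Section 3.3

### B.1 Proof of Theorem 2

We first assume exact samples. The expected number of samples is polynomial, so a coupling transfers the result to samplers with sufficiently small inverse-polynomial error.

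Let $\xi\le1/3$ be chosen below. Condition on all $\hat w_i$ and $\hat\beta_{ab}$ having relative error at most $\xi$, which we arrange with probability at least $1-\varepsilon/20$. If a pair $e$ is ranked at least as high as $\{a,b\}$, then $\beta_e\ge\beta_{ab}/2$.

**An exact identity.** Put $q=\tau/(1+\tau)$. Then $R=\sum_{l\ge0}(1-q)q^lP^l$. For a stationary path of geometric length $N$,
$$C_{ij}:=w_iM_{ij}=\mathbb P(X_0\in\mathcal X_i,\ X_N\in\mathcal X_j).$$
For a path whose end cells differ, mark the first crossing of the lowest-ranked pair that it crosses. Suppose that $l_1$ steps precede the marked step and $l_2$ steps follow it. The probability of this length factors as
$$(1-q)q^{l_1+1+l_2}=\tau\cdot(1-q)q^{l_1}\cdot(1-q)q^{l_2}.$$

By reversibility, given any one step of a stationary path, its reversed past and its future are independent $P$-chains. That step is the marked one exactly when these chains form an admissible shot. Summing over $l_1,l_2$ and using (1), we obtain
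$$C_{ij}=\tau\sum_{a\ne b}\beta_{ab}\,p_{ab}(i,j)\quad(i\ne j),\qquad p_{ab}(i,j):=\mathbb E\hat p_{ab}(i,j).\tag{7}$$
The same argument gives this identity with any bounded function of the whole path inserted on both sides.

**The estimation error.** Take $n=\lceil20k^4K/(\xi^2\varepsilon)\rceil$. By Chebyshev's inequality, with probability at least $1-\varepsilon/20$, all $|\hat p_{ab}(i,j)-p_{ab}(i,j)|$ are at most $\xi$. Since $p_{ab}(i,j)\le\sqrt K$,
$$|\hat\beta_{ab}\hat p_{ab}(i,j)-\beta_{ab}p_{ab}(i,j)|\le3K\xi\beta_{ab}.$$
Both terms on the left vanish unless $i$ and $j$ are joined by pairs ranked at least as high as $\{a,b\}$. In that case, (2) and the triangle inequality along a simple path give
$$\beta_{ab}(u_i-u_j)^2\le2k^2K\,\mathcal E(u).$$

Since $0\preceq A\preceq2I$ and $\tau\ge1$, we also have
$$\mathcal E_C(u):=\sum_{i<j}C_{ij}(u_i-u_j)^2=\langle u,(I-R)u\rangle\ge\mathcal E(u)/3.\tag{8}$$
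Summing over $a,b,i,j$ gives
$$\sum_{i<j}|\hat C_{ij}-C_{ij}|(u_i-u_j)^2\le\zeta\,\mathcal E_C(u),\qquad \zeta=9k^6K^2\tau\xi.\tag{9}$$
This is the hypothesis of Lemma 2 on the space $([k],w)$.

**Part (a).** Set
$$\tau=\frac{400H}{\alpha\varepsilon^2},\qquad J=\Big\lceil\frac{400(1+H)^2}{\varepsilon^2}\Big\rceil.$$
If $t\le4J\tau$, simulate the chain directly. Otherwise put $s=t/\tau$ and proceed as follows.

1. Draw a point from $\mu_0R$ and record its cell $i$.
2. Draw $j$ from row $i$ of the stochastic matrix $(I+s\hat G/J)^{-J}$.
3. Output a sample from $\pi_j$.

If step 2 used $e^{-s(I-M)}$, Theorem 1 would bound the error by $\varepsilon/5$. Let $G'$ be defined like $\hat G$, but with the true weights $w_i$. We compare corresponding rows in total variation, in three steps.

First, $\mathrm{KL}(\delta_i\|w)\le H$. By (9) and Lemma 2, the rows of $e^{-s(I-M)}$ and $e^{-sG'}$ differ by at most $2\zeta(1+H)$.

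Second, $(I+sG'/J)^{-J}=\mathbb Ee^{-\sigma G'}$ for a gamma variable $\sigma$ of mean $s$ and variance $s^2/J$. By (5), its rows are within $2(1+H)/\sqrt J\le\varepsilon/10$ of those of $e^{-sG'}$.

Third, write $(I+sG'/J)^{-1}=(\mathsf D+\mathsf L)^{-1}\mathsf D$, where $\mathsf D=\operatorname{diag}(w)$ and $\mathsf L$ is the Laplacian with edge weights $s\hat C_{ij}/J$. Give a rooted spanning forest the product of its edge weights and of the $w_l$ at its roots. By the matrix-tree theorem [21], entry $(i,j)$ of this matrix is the weighted fraction of forests in which $i$ has root $j$.

As in [22], replacing $w$ by $\hat w$ therefore multiplies each entry by at least $((1-\xi)/(1+\xi))^k\ge1-2k\xi$. The rows of the $J$-th powers differ by at most $2Jk\xi$.

An inverse-polynomial $\xi$ makes the first and third errors at most $\varepsilon/10$ each. The total error, including the failure events, is less than $\varepsilon$.

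**Part (b).** Use the same $\tau$. By (9) and the min–max principle, the eigenvalues of $\hat G$ satisfy $\hat m_j=(1+O(\zeta))m_j$. Output $\hat T_j=\tau/\hat m_j-\tau$. Proposition 1 gives
$$|\hat T_j-T_j|\le\frac1\alpha+\frac{T_j}{\alpha\tau}+O(\zeta)(\tau+T_j).$$
Taking $\zeta$ to be a small constant times $\varepsilon/\tau$ proves the claim.

**Part (c).** By (8), the conditioning event has probability $z=\mathcal E_C(\mathbf 1_S)\ge\mathcal E(\mathbf 1_S)/3$. Every path in this event crosses a pair $e$ that separates $S$ from its complement. By (2), each such pair has $\beta_e\le3Kz$.

Only pairs ranked no higher than the highest separating pair can therefore be marked. Each of them has $\beta_{ab}\le6Kz$. Choose one of these ordered pairs with probability proportional to $\beta_{ab}$, and make a shot. Let $W'$ equal $W$ if the shot is admissible and its path lies in the event, and zero otherwise.

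By the path version of (7), reweighting by $W'$ gives the required conditional law. Moreover,
$$\mathbb EW'\ge\eta:=\frac1{6\tau k^2K},\qquad \mathbb E(W')^2\le K.$$
Accept the path with probability $\min(1,W'/B)$, where $B=4K/(\eta\varepsilon)$, and repeat until acceptance. Since $\mathbb E(W'-B)_+\le\eta\varepsilon/4$, the error is at most $\varepsilon/4$ and the acceptance probability is at least $\eta/(2B)$. Using $\hat\beta$ in place of $\beta$ adds error $O(\xi)$. ∎

### B.2 Proof of Lemma 1

The measure $\pi(dx)\chi_i(x)P(x,dy)\chi_j(y)$ is symmetric, which gives reversibility. The map $F\mapsto\bar F$ is the orthogonal projection onto functions of $x$, and $\tilde PF=P\bar F$. Hence $I-\tilde P=A\oplus I$. This proves (3) and the statement about relaxation times. Finally,
$$\|F-\Pi F\|\le\|F-\bar F\|+\sqrt{\mathcal E(\bar F)/\alpha_0}\le\sqrt{(1+1/\alpha_0)\,\tilde{\mathcal E}(F)}.\qquad∎$$

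## Appendix C. Proofs of results in Section 4

### C.1 Proof of Theorem 3

We use the following standard facts [23]. An $m$-strongly log-concave law has Poincaré constant at most $1/m$, Gaussian concentration at scale $m^{-1/2}$, and mean squared distance at most $d/m$ from its mode. Multiplying its density by a positive function $\rho$ increases the Poincaré constant by at most a factor $\sup\rho/\inf\rho$.

We also use log-concave sampling and integration [24]. Given evaluations of a log-concave function whose location and scale are polynomially bounded, one can sample it within total variation $\xi$, and integrate it to relative error $\xi$ with probability $1-\xi$, at cost polynomial in these bounds, $d$ and $1/\xi$. Condition 1 supplies such bounds for $e^{-V_i}$ and $e^{-\max(V_a,V_b)}$.

Below, $c$ and $C$ are universal constants.

**Partition of space.** Put
$$\chi_i=\frac{e^{-V_i}}{\sum_le^{-V_l}},\qquad \rho=\frac{e^{-V}}{\sum_le^{-V_l}}\in[\Lambda^{-2},\Lambda],\qquad \mathcal Z=\int e^{-V}.$$
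Then $w_i\pi_i=\rho e^{-V_i}/\mathcal Z$. We can sample $\pi_i$ by rejection from $e^{-V_i}$. Averaging $\rho$ over samples from $e^{-V_i}$ estimates $w_i\mathcal Z$, and hence $\mathcal Z$ and $w_i$. Quadratic upper and lower bounds on $V_i$ show that $|\log\mathcal Z|$ and $\log(1/w_i)$ are at most $\Lambda^{O(1)}$.

We apply Lemma 1 to $P=P_h$, where $h=c\Lambda^{-10}$.

**Verification of the local Poincaré inequality.** Each $\pi_i$ has Poincaré constant at most $\Lambda^4$. Thus
$$\sum_iw_i\operatorname{Var}_{\pi_i}(f)\le\Lambda^4\int\|\nabla f\|^2d\pi.$$
Let $\mathcal E(f)=\langle f,(I-P_h)f\rangle$. Both $(1-e^{-x/2})^2$ and $xe^{-x}$ are at most $1-e^{-x}$ for $x\ge0$, so the spectral theorem gives
$$\|f-P_{h/2}f\|^2\le\mathcal E(f),\qquad \int\|\nabla P_{h/2}f\|^2d\pi\le\mathcal E(f)/h.$$
By the triangle inequality, Lemma 1 applies with $1/\alpha_0=(1+\Lambda^2/\sqrt h)^2$. We may therefore take $1/\alpha=3\Lambda^4/h$.

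**Verification of interface access.** Let $V_{ab}=\max(V_a,V_b)$ and $\beta_{ab}=\mathcal Z^{-1}\int e^{-V_{ab}}$. Draw $y$ with density proportional to $e^{-V_{ab}}$, and then $y'\sim P_h(y,\cdot)$. Set $Y=(y,a)$, $Y'=(y',b)$ and
$$W=e^{V_{ab}(y)-V(y)}\chi_a(y)\chi_b(y').$$
Then (1) holds by construction. Note that
$$e^{-V_{ab}}/\mathcal Z=\min(\chi_a,\chi_b)\,\pi/\rho.\tag{10}$$
Pointwise, $\min(\chi_a,\chi_b)(u_a-u_b)^2\le2\sum_i\chi_i(u_i-\bar u)^2$. With (3) and (10), this gives
$$\beta_{ab}(u_a-u_b)^2\le2\Lambda^2\tilde{\mathcal E}(u).$$

It remains to bound $\mathbb EW^2$. By (10), $W\le\Lambda\chi_b(y')/\chi_b(y)$. Also $\|\nabla\log\chi_b(x)\|\le2\Lambda(1+\|x\|)$. With $S=h^{-1/2}\sup_{s\le h}\|B_s\|$, Grönwall's inequality gives
$$\|y'-y\|\le3\sqrt h\,(1+\|y\|+S).$$
Consequently,
$$W^2\le\Lambda^2\exp\big(C\Lambda\sqrt h\,(1+\|y\|^2+S^2)\big).$$

The function $V_{ab}$ is $\Lambda^{-1}$-strongly convex and has a subgradient of norm at most $\Lambda$ at the origin. Its minimizer thus has norm at most $\Lambda^2$, and $\mathbb E\exp(\|y\|^2/(C\Lambda^4))\le2$. Also $\mathbb E\exp(S^2/(Cd))\le2$, and $S$ is independent of $y$. For small $c$, we obtain $\mathbb EW^2\le12\Lambda^2$. So $K=12\Lambda^2$ works.

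**Simulation of short trajectories.** Itô's formula and $\langle x,\nabla V(x)\rangle\ge-\Lambda$ give, for integers $p\ge1$,
$$\frac d{ds}\mathbb E\|Z_s\|^{2p}\le2p(\Lambda+d+2p)\,\mathbb E\|Z_s\|^{2p-2}.$$
Every trajectory we use starts from $x$ or from a law proportional to $e^{-V_{ab}}$. Its moments of any fixed order, up to time $L$, are therefore polynomial in $\Lambda$ and $L$. Condition 3 then yields
$$\mathbb E\|\nabla V(Z_s)-\nabla V(Z_{s'})\|^2\le\operatorname{poly}(\Lambda,L)\,|s-s'|\qquad(s,s'\le L,\ |s-s'|\le1).$$

By Girsanov's theorem, the KL divergence of the diffusion path from the interpolated Langevin Monte Carlo path with step $\eta$ is at most
$$\frac14\int_0^L\mathbb E\|\nabla V(Z_s)-\nabla V(Z_{\eta\lfloor s/\eta\rfloor})\|^2ds\le\operatorname{poly}(\Lambda,L)\,\eta.$$
The theorem applies because the drift grows at most linearly. Our random durations have polynomially bounded moments of every fixed order. By Pinsker's inequality, an inverse-polynomial step makes the combined simulation error as small as required.

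**The initial distribution.** Let $\mu_0=P_1(x,\cdot)$. Girsanov's theorem also gives
$$\mathrm{KL}(\mu_0\|\mathcal N(x,2I))\le\frac14\int_0^1\mathbb E\|\nabla V(Z_s)\|^2ds\le\Lambda^{O(1)}.$$
The Gaussian density is at most one. Hence $\mathrm{KL}(\mu_0\|\pi)$ is at most this quantity plus $\mathbb E_{\mu_0}V+\log\mathcal Z$. We may take $H=\Lambda^{O(1)}$.

**Conclusion.** Inequality (5) also holds for the diffusion semigroup. To see this, apply it to the bounded generators $(I-P_\eta)/\eta$ and let $\eta\to0$, using the spectral theorem.

For $t\le1+64(1+H)^2/\varepsilon^2$, simulate the diffusion directly. For larger $t$, apply Theorem 2(a) at time $(t-1)/h$, with accuracy $\varepsilon/2$. This approximates the diffusion at time $1+hN$, where $N$ is Poisson with mean $(t-1)/h$. By (5), that law is within
$$2(1+H)\sqrt{h/(t-1)}\le\varepsilon/4$$
of $P_t(x,\cdot)$. This proves (a).

For (b), the relaxation times $\tilde T_j$ of the lifted chain satisfy
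$$h\tilde T_j=\frac{h}{1-e^{-h/T_j}}\in[T_j,T_j+h].$$
Multiply the output of Theorem 2(b) by $h$. The error is at most $\varepsilon(T_j+h)+6\Lambda^4+h\le\varepsilon T_j+7\Lambda^4$. ∎

### C.2 Proof of Proposition 2

Write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$, and put $D=16\sqrt d$. Fix smooth functions $\sigma_1,\sigma_2$ with values in $[0,1]$ as follows. The function $\sigma_1$ has compact support, equals $1$ on $[-1,1]$, and satisfies $|\sigma_1'|\le1/2$. The function $\sigma_2$ equals $1$ on $[0,1/8]$ and vanishes on $[1/4,\infty)$.

For a unit vector $u\in\mathbb R^{d-1}$, define
$$\psi(s,y)=D\,\sigma_1(s/D)\,\sigma_2(\|y/D-u/2\|),\qquad \Psi(s,y)=(s-D+\psi(s,y),\,y).$$
Let $\pi_+$ be the image of the standard Gaussian under $\Psi^{-1}$. Let $\pi_-$ be its reflection in $s=0$. The family consists of these instances and the *null* instance, which has $\psi=0$.

Since $1+\partial_s\psi\ge1/2$ and $\|\nabla\psi\|\le C$, the map $\Psi^{-1}$ is $C$-Lipschitz. This gives the log-Sobolev inequality. The potential of $\pi_+$ is
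$$\tfrac12\|\Psi\|^2-\log(1+\partial_s\psi)$$
plus a constant that is the same in all instances. On the support of $\psi$, we have $|\Psi_1|\le CD$, and the $j$-th derivatives of $\psi$ have operator norm $O(D^{1-j})$ for $j\le3$. The Hessian of the potential is therefore bounded by a universal constant.

**The null instance is slow.** Let $g$ be $s$ clipped to $[-1,1]$. Then $\operatorname{Var}_\pi(g)\to1$ and
$$\int\|\nabla g\|^2d\pi\le e^{-(D-1)^2/2}=e^{-(128-o(1))d}.$$
So $T_1\ge e^{100d}$ for large $d$. Also $\|P_tg-g\|^2\le t\int\|\nabla g\|^2d\pi\to0$. Since $\pi_+\le2\pi$, it follows that $\pi_+P_t(s>0)\to1$.

**The other instances are faster.** On $\{|s|\le1,\ \|y-Du/2\|\le D/8\}$, both $\pi_\pm$ have the standard Gaussian density. Shifting a symmetric set by a vector $v$ multiplies its Gaussian measure by at least $e^{-\|v\|^2/2}$. Hence
$$\omega:=\int\min(\pi_+,\pi_-)\ge ce^{-D^2/8}=ce^{-32d}.$$
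For every $f$, integrating against $\min(\pi_+,\pi_-)$ gives
$$\omega\,(\pi_+f-\pi_-f)^2\le2\operatorname{Var}_{\pi_+}f+2\operatorname{Var}_{\pi_-}f.$$
With the local Poincaré inequalities, this gives $T_1\le Ce^{32d}$. Since $\chi^2(\pi_+\|\pi)\le1$, we conclude that $\pi_+P_t(s>0)\to1/2$.

**The instances are hard to distinguish.** Choose $u$ uniformly. Couple this instance with the null instance by using the same Gaussian vectors to generate samples. An evaluation or a sample can differ only if its $y$-coordinate satisfies $\|y-Du/2\|\le D/4$. This requires $\langle u,y\rangle\ge\frac{\sqrt3}{2}\|y\|>0$, which for fixed $y$ has probability at most $e^{-cd}$.

The null transcript is independent of $u$. An algorithm using $n$ queries and samples therefore has the same transcript on both instances, except with probability $ne^{-cd}$. Success at either task distinguishes the instances with constant advantage. This forces $n\ge e^{c'd}$ for a universal $c'>0$. ∎

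## Appendix D. Proof of Theorem 4

Define $\chi_i$, $\rho$ and $\mathcal Z$ as in Appendix C.1, with $f,f_i$ in place of $V,V_i$. Again $\rho\in[\Lambda^{-2},\Lambda]$. Each $e^{-f_i}$ is proportional to a product measure, so we can sample $\pi_i$ by rejection and estimate $\mathcal Z$ and $w_i$. Both $\log(1/w_i)$ and $\log(1/\pi(x))$ are at most $\Lambda^{O(1)}$.

**Verification of the local Poincaré inequality.** Tensorization of variance for product measures, followed by bounded perturbation, gives
$$\operatorname{Var}_{\pi_i}(g)\le\Lambda^3\sum_{\{x,y\}}\min(\pi_i(x),\pi_i(y))\,(g(x)-g(y))^2,$$
where the sum is over edges of the hypercube. On each edge,
$$\sum_iw_i\min(\pi_i(x),\pi_i(y))\le\min(\pi(x),\pi(y))\le4d\,\pi(x)P(x,y).\tag{11}$$
Lemma 1 therefore applies with $1/\alpha_0=4d\Lambda^3$, and we may take $1/\alpha=5\Lambda^4$.

**Verification of interface access.** On ordered pairs $(x,y)$ at Hamming distance at most one, put
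$$\nu_{ab}(x,y)=\mathcal Z^{-1}e^{-\max(f_a(x),f_b(y))},\qquad m_{ab}(x,y)=\min\big(\pi(x)\chi_a(x),\pi(y)\chi_b(y)\big).$$
Then $\Lambda^{-2}\nu_{ab}\le m_{ab}\le\Lambda\nu_{ab}$. Let $\beta_{ab}=\beta_{ba}$ be the total mass of $\nu_{ab}$. Draw $(x,y)$ from $\nu_{ab}/\beta_{ab}$, and set $Y=(x,a)$, $Y'=(y,b)$ and
$$W=\frac{\pi(x)P(x,y)\chi_a(x)\chi_b(y)}{\nu_{ab}(x,y)}.$$
This gives (1), and $W$ can be computed because $\mathcal Z$ cancels. By reversibility, the numerator is at most $m_{ab}(x,y)$. Hence $W\le\Lambda$.

To check (2), split $u_a-u_b$ at $\bar u(x)$ and $\bar u(y)$:
$$\begin{aligned}\tfrac13m_{ab}(x,y)(u_a-u_b)^2\le{}&\pi(x)\chi_a(x)(u_a-\bar u(x))^2+\pi(y)\chi_b(y)(u_b-\bar u(y))^2\\&+\min(\pi(x),\pi(y))(\bar u(x)-\bar u(y))^2.\end{aligned}$$
Summing and using (3) and (11) gives $\beta_{ab}(u_a-u_b)^2\le24d\Lambda^2\tilde{\mathcal E}(u)$. So $K=24\Lambda^3$ works.

It remains to sample and sum $\nu_{ab}$. Fix one of the $d+1$ choices of the flipped coordinate, including no flip. Then
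$$\mathcal Z\nu_{ab}(x,y)=e^{-f_a(x)}e^{-\ell(x)_+},$$
where $\ell(x)=f_b(y)-f_a(x)$ is affine in $x$ with coefficients $O(\Lambda)$. Round these coefficients to multiples of $\xi/(d+1)$. This changes every weight by a factor between $e^{-\xi}$ and $e^{\xi}$.

The partial sums of the rounded function take only polynomially many values in $\Lambda/\xi$. As in [25], dynamic programming over the coordinates computes the total $e^{-f_a}$-weight of each value, and backward sampling through the table draws $x$. Combining the $d+1$ choices in proportion to their masses samples $\nu_{ab}/\beta_{ab}$ and computes $\beta_{ab}$, both with error $O(\xi)$. Theorem 2 now applies. ∎
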